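\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{How much cost uncertainty does a tolerance buy?\\ Robust optimal solutions of large transportation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transportation plan is robust optimal if it meets the supplies and demands within a relative tolerance $\tau$ and stays optimal under every relative change of the costs by at most $\delta$. We ask how large $\delta$ can be for a given $\tau$. For random $n\times n$ problems with exponential costs and uniformly distributed marginals, the answer is $O(1/n)$ if $\tau=0$. We show that for every fixed $\tau>0$ it is of order $\tau$, independently of $n$. A plan attaining this order can be found and certified in polynomial time. No plan achieves a better order, even if the tolerances are pooled into one budget.
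\end{abstract}

\section{Introduction}

Hlad\'{\i}k \cite{Hla2016} calls a solution of an interval linear program robust optimal if each realization of the objective and the matrix admits a right-hand side, within given intervals, for which the solution is optimal. The right-hand side intervals thus act as a reserve against uncertainty. The main application in \cite{Hla2016} is the transportation problem. On random instances, the rate at which robust solutions were found fell from $5$--$26\%$ in dimension $5\times10$ to zero in dimension $50\times100$ (Table~1 of the preprint), and such solutions were expected to be scarce in large problems.

This leads to a question that seems not to have been raised. How much uncertainty does a given reserve compensate, and does the amount vanish as the dimension grows?

Related work treats given solutions or fixed right-hand sides. Testing optimality of a given point for all interval costs is co-NP-complete \cite{Hla2012}. Basis stability is studied in \cite{Hla2014}, and decision problems for interval transportation in \cite{GarRad}. For random data, Friedlander \cite{Fri} analyses the stability radius of the optimal vertex of a $0/1$ polytope, Chatterjee and Ray \cite{ChaRay} prove stability of random assignments under resampling of one cost, and Aldous and Percus \cite{AldPer} predict scaling exponents for near-optimal solutions. These probabilistic results do not let the decision maker move the right-hand side.

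We answer the question, up to constant factors, for random transportation problems with an exact constraint matrix. Section~\ref{sTree} describes the nominal solution, Section~\ref{sLow} turns it into a robust one, and Section~\ref{sUp} proves the matching upper bound.

\paragraph*{Notation.}
The sets $I$ of suppliers and $J$ of demanders have $n$ elements each, and $V:=I\cup J$. A plan is a nonnegative matrix $x=(x_{ij})$, and $x(v)$ is its total flow at $v\in V$. For other weights on vertices or edges, $a(S)$, $c(P)$ and the like denote sums over a set. The letters $C$ and $\gamma$ stand for positive absolute constants that may change from line to line. Limits are taken as $n\to\infty$ with all other parameters fixed, and ``whp'' means with probability tending to one.

\paragraph*{Problem formulation.}
Let $c_{ij}$ be the nominal costs, and let $a_v$, $v\in V$, be the nominal supplies and demands. A plan $x$ is \emph{$(\tau,\delta)$-robust} if
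\begin{align}\label{tol}
|x(v)-a_v|\leq\tau a_v,\quad v\in V,
\end{align}
and, for each $c'$ with $|c'-c|\leq\delta c$ entrywise, $x$ has the least $c'$-cost among the plans with the same marginals as $x$. This is the robustness of \cite{Hla2016} for the intervals $[1-\tau,1+\tau]a_v$ and $[1-\delta,1+\delta]c_{ij}$. Put
$$
\delta^*(\tau):=\sup\{\delta\in[0,1];\ \text{a $(\tau,\delta)$-robust plan exists}\}.
$$
We take the costs to be i.i.d.\ exponential. The supply vector and the demand vector are uniform on the unit simplex, independent of each other and of the costs.

\begin{theorem}\label{thm}
There is an absolute constant $C$ such that the following holds for all fixed $\tau,\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item
A $(\tau,\delta)$-robust plan exists with probability at least $1-C\delta/\tau-o(1)$. With this probability, a polynomial time test certifies robustness of a candidate that is computed in polynomial time and does not depend on $\delta$.
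\item
Whp $\delta^*(\tau)\leq C\tau$. This remains true if \eqref{tol} is relaxed to $\sum_v|x(v)-a_v|\leq\tau a(V)$.
\end{enumerate}
\end{theorem}

In contrast, $\delta^*(0)=O(1/n)$ in probability (Example~\ref{exZero}).

The following picture guides the proof. Choose units in which the basic flows and costs are of order one. The optimal tree consists of pieces with about $L^2$ vertices and diameter about $L$. The least flow along a path through a piece is about $1/L$, and the tolerances in the piece can absorb $\tau L^2$. So the tree can be cut at scale $L$ when $\tau\gtrsim L^{-3}$. A piece is linked to others by reduced costs of about $L^{-2}$, and a cost perturbation gains $\delta L$ along a path through it. So the cut tree is robust when $\delta\lesssim L^{-3}$.

\section{The nominal solution}\label{sTree}

Robustness is invariant under scaling. Hence we let the costs have mean $n$, and we multiply all $a_v$ by one independent Gamma variable with shape $2n-1$ and scale $1$.

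Almost surely, the nominal problem has a unique optimal plan $x^*$, whose support is a spanning tree $T$ on $V$. Define potentials by $\pi_i+\pi_j=c_{ij}$ on $T$, and reduced costs by $r_{ij}:=c_{ij}-\pi_i-\pi_j\geq0$. Place supplier $i$ at the point $\pi_i$ and demander $j$ at the point $-\pi_j$. The points are determined up to a common shift, which we fix by putting the $n$th highest at zero.

Let $G$ be the bipartite graph of the pairs with $\pi_i+\pi_j>0$, with neighbourhoods $N(v)$ and degrees $d(v)$. Let $\rho(v)\in\{1,\dots,n\}$ be the rank of $v$ on its own side by decreasing potential. Then $N(v)$ consists of the opposite vertices of rank at most $d(v)$, so $G$ is a Ferrers graph. It is connected exactly when the highest point is a supplier and the lowest is a demander; we call such orders of the points admissible. In this case $G$ has
\begin{align}\label{count}
n^{-2}\prod_{v\in V}d(v)
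\end{align}
spanning trees \cite[Thm.~2.1]{EhrWil}.

\subsection{Potentials and flows}

For random assignment, a change of variables to potentials with independent exponential gaps, together with a Ferrers determinant, was used by Mordant \cite{Mor}. See also \cite{ATSP} for a related law of trees and \cite{Xu} for Dirichlet averaging. We need the following version for our model. Let $p_k$ be the number of suppliers among the $k$ highest points, and $p'_k$ the number of demanders among the other points.

\begin{proposition}\label{pLaw}
\begin{enumerate}[(i)]
\item
The order of the points is uniform among the admissible ones. The $k$th gap from the top equals $n\xi_k/(p_kp'_k)$, where the $\xi_k$ are i.i.d.\ standard exponential and independent of the order.
\item
Given $\pi$, the tree $T$ is a uniform spanning tree of $G$.
\item
Given $\pi$ and $T$, the flows $x^*_e$, $e\in T$, and the variables $r_{ij}-\max\{0,-\pi_i-\pi_j\}$, $ij\notin T$, are independent exponentials with means $1$ and $n$, respectively.
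\end{enumerate}
\end{proposition}

\begin{proof}
A fixed tree is optimal when it is primal and dual feasible. The first event depends only on $a$, and the second only on $c$.

The density of $2n-1$ of the marginals is proportional to $e^{-a(I)}$, and the map from the tree flows to these marginals is unimodular. Thus all trees are primal feasible with the same probability, and the flows are then i.i.d.\ standard exponential.

The map from the tree costs to the potentials modulo a shift is unimodular as well. The tree costs are positive when the tree lies in $G$, and dual feasibility requires $c_{ij}\geq\pi_i+\pi_j$ for the other pairs. Lack of memory gives (iii). The joint density of $(T,\pi)$ is proportional to
$$
1[T\subseteq G]\,\exp\Big(-\frac1n\sum_{i,j}\max\{0,\pi_i+\pi_j\}\Big),
$$
which gives (ii). The sum equals $\sum_kp_kp'_kg_k$, where $g_k$ are the gaps. This gives the law of the gaps, and by \eqref{count} an admissible order has weight proportional to $\prod_vd(v)/\prod_{k<2n}p_kp'_k$. If the $k$th point is a supplier $v$, then $p_kp'_k=\rho(v)d(v)$. If it is a demander $v$, then $p_kp'_k=(\rho(v)-1)d(v)$. The last point has degree $n$. Hence all admissible orders have the same weight.
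\end{proof}

Define the \emph{type} $y(v)$ and two further quantities by
$$
y(v):=1-\frac{\rho(v)}{n},\qquad \psi(v):=\log\frac{2n}{\rho(v)},\qquad \lambda(v):=\sum_{w\in N(v)}\frac1{d(w)}.
$$

\begin{proposition}\label{pReg}
Whp, all $v\in V$ satisfy
\begin{align}\label{reg}
|d(v)-ny(v)|\leq n^{2/3},\qquad \pi_v\leq C\psi(v),\qquad \frac{\lambda(v)}{d(v)}\leq\frac{C\psi(v)}{n}.
\end{align}
\end{proposition}

\begin{proof}
By symmetry, consider a supplier $v$. Let $k_0$ be a large constant multiple of $\log n$. Chernoff bounds, which also hold for sampling without replacement \cite{Hoe}, give whp the following. For all $k$ we have $|2p_k-k|\leq n^{2/3}$, and for all $k\geq k_0$ we have $p_k\geq k/3$ and $\xi_1+\dots+\xi_k\leq2k$. The first inequality yields the first claim, and also $p'_k\geq n/3$ for $k\leq n$. Therefore
$$
\pi_v\leq3\sum_{\rho(v)\leq k<n}\frac{\xi_k}{p_k},\qquad
\lambda(v)\leq\sum_{\rho(v)\leq k\leq2n}\frac1{p_k}.
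$$
Each dyadic range of indices above $k_0$ contributes at most $C$. The indices below $k_0$ contribute at most $C\log n$, and they occur only if $\psi(v)\geq\frac12\log n$. So both sums are at most $C\psi(v)$. If $\rho(v)\leq n/2$, then $d(v)\geq n/3$ and the last claim follows. Otherwise all neighbours of $v$ have degree greater than $n/2$, whence $\lambda(v)/d(v)\leq2/n$.
\end{proof}

Call a vertex \emph{heavy} if its type is at least $2/3$. By \eqref{reg}, every heavy supplier is adjacent in $G$ to every heavy demander.

\begin{example}\label{exZero}
If $\tau=0$, the only candidate is $x^*$. It loses optimality when a nonbasic cost drops by more than $r_{ij}$. Heavy suppliers are separated from heavy demanders by the middle $n/2$ gaps, each of length at least $\xi_k/n$. So whp $c_{ij}\geq1/3$ for all heavy pairs. The least reduced cost of a nonbasic heavy pair is exponential with mean at most $10/n$. Thus $\delta^*(0)=O(1/n)$ in probability.
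\end{example}

From now on, unless stated otherwise, we condition on potentials satisfying \eqref{reg}. All estimates are uniform in them.

\subsection{From the tree to independent arrows}

Fix a demander $\omega$. In the \emph{arrow model}, each $v\neq\omega$ independently chooses a uniform neighbour $f(v)\in N(v)$ and a standard exponential mark for the edge $vf(v)$. In $T$, the mark of an edge is its flow. The next statement is a variant of the tree bijections in \cite{Joy,EgeRem}; Joyal's idea was applied to Ferrers graphs in \cite{EhrWil}.

\begin{proposition}\label{pArrow}
With $T$, $x^*$ and a demander $s$ one can associate a marked mapping $f$ on $V\setminus\{\omega\}$ with the following properties. It permutes the vertices other than $\omega$ of the $s$--$\omega$ path in $T$. Every other vertex points to its $T$-neighbour towards $\omega$, with the mark of that edge. If $s$ is uniform, the law of $f$ has density at most $n/d(\omega)$ with respect to the arrow model.
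\end{proposition}

\begin{proof}
Orient $T$ towards $\omega$ and attach each mark to the tail of its edge. Take the path from $s$ to $\omega$, without $\omega$, and start a new segment at each demander whose rank is smaller than those of all earlier demanders. Redirect the last supplier of each segment to the first demander of the segment. This is an edge of $G$, since the supplier is adjacent to a demander of the segment and the first one has the smallest rank.

The segments are exactly the cycles of $f$. We recover $(T,s)$ by opening each cycle at its demander of smallest rank and sorting the cycles by decreasing value of this rank. So by \eqref{count} each mapping has probability at most $n/\prod_vd(v)$. The marks are i.i.d.\ and independent of the mapping.
\end{proof}

\subsection{Reservoirs}

Let $\Gamma_y$ be the branching process started from one particle of type $y\in[0,1)$, in which the types of the children of a particle of type $y'$ form a Poisson process on $(1-y',1)$ with intensity $dz/z$. Its edges carry independent standard exponential marks. Such processes describe local limits of uniform spanning trees of dense graphs \cite{HNT}.

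Let $L$ be an integer and $D:=AL$, where the integer $A$ and the number $\beta>0$ are absolute constants chosen below. An edge is \emph{thick} if its mark exceeds $1/L$, and \emph{thin} otherwise. The \emph{core} of a rooted tree is the component of the root in the graph of thick edges. A rooted tree with types and marks is a \emph{reservoir} if
\begin{itemize}
\item its height is less than $D$, and the marks in its core sum to at least $\beta L^2$;
\item its core contains a set $W$ of heavy vertices at even depths and a set $U$ of heavy vertices at odd depths, each of size at least $\beta L^2$, at distance at least $\beta L$ from each other.
\end{itemize}

\begin{proposition}\label{pRes}
For all $y$ and $k\geq1$, the height of $\Gamma_y$ is at least $k$ with probability at most $C/k$. There are $A$, $\beta$ and $L_0$ such that, for $L\geq L_0$ and $y\geq1/3$, the tree $\Gamma_y$ is a reservoir with probability at least $\beta/L$.
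\end{proposition}

\begin{proof}
The probability $q_k(y)$ of height at least $k$ satisfies $q_1(y)=y$ and
$$
q_{k+1}(y)=1-\exp\Big(-\int_{1-y}^1q_k(z)\frac{dz}z\Big).
$$
Suppose that $q_k(y)\leq\sigma y$ for all $y$, with $\sigma\leq1$. Then $q_{k+1}(y)\leq1-e^{-\sigma y}\leq\sigma y/(1+\sigma y/2)$. At least half of the interval $(1-y,1)$ lies above $1/2$, so
$$
q_{k+2}(y)\leq\sigma'y,\qquad \sigma':=\frac\sigma2+\frac{\sigma}{2(1+\sigma/4)}.
$$
Since $1/\sigma'\geq1/\sigma+1/9$, the first claim follows.

The sum $M_k$ of the types in generation $k$ is a martingale with mean $y$ and $\E M_k^2\leq1+k$. The part of $M_k$ coming from the core has mean $ye^{-k/L}$. A particle of type $y'$ has on average at least $y'/3$ heavy children. Call a heavy particle \emph{rich} if it has a heavy child attached by a mark greater than $1$. Let $X$ count the rich core vertices at depths between $L/2$ and $L$. For $y\geq1/3$ we obtain
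$$
\E X\geq\gamma L,\qquad \E X^2\leq C\,\E\Big(\sum_{k\leq L}M_k\Big)^2\leq CL^3,\qquad \Prob(X>0)\leq C/L.
$$
For a small absolute $\gamma_1$, the values $X<\gamma_1L^2$ therefore contribute at most half of $\E X$. By the Cauchy--Schwarz inequality, $\Prob(X\geq\gamma_1L^2)\geq\gamma_2/L$ with $\gamma_2$ absolute.

By the first claim and Doob's inequality, the probability that the height or $\sup_kM_k$ reaches $AL$ is at most $C/(AL)$. Choose $A$ so that this is at most $\gamma_2/(2L)$. With probability at least $\gamma_2/(2L)$, we then have $X\geq\gamma_1L^2$, height less than $D$, and at most $2AL$ heavy vertices in each generation.

On this event, choose for each vertex counted by $X$ one edge witnessing that it is rich. These edges lie in the core, have marks above $1$, and cover each vertex at most twice. Sort them by depth. The middle third spans at least $\gamma_1L/(7A)$ generations. Let $W$ consist of the even-depth ends of the first third, and $U$ of the odd-depth ends of the last third. All requirements hold for small $\beta$ and large $L_0$.
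\end{proof}

We need the local limit in a form that allows conditioning on earlier explorations.

\begin{proposition}\label{pLoc}
Fix $k$ and $\eta>0$. Let $S$ be a set of at most $\sqrt n$ vertices, containing $\omega$ and distinct vertices $v_1,\dots,v_k$ of types at most $1-\eta$. Let each $w\notin S$ independently choose a mark and a uniform arrow into a nonempty set $N(w)\setminus F_w$, where $F_w\subseteq S\setminus\{v_1,\dots,v_k\}$. Let $H_t$ be the tree formed by $v_t$ and the vertices whose orbits first enter $S$ at $v_t$.

Then $H_1,\dots,H_k$ can be coupled with independent processes $\Gamma_{y(v_t)}$ so that whp they agree in shape, marks and heavy vertices. The error is uniform in $S$, the $F_w$ and the $v_t$.
\end{proposition}

\begin{proof}
The tree $\Gamma_y$ is almost surely finite and stochastically increasing in $y$. So for each $\varepsilon>0$ there are $K$ and $\eta'>0$ such that, with probability at least $1-\varepsilon$, the $k$ processes have at most $K$ particles in total, all of type at most $1-2\eta'$.

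Reveal the children of one vertex $v$ of the $H_t$ at a time. Suppose that $y(v)\leq1-\eta'$ and that at most $K$ vertices have been found. By \eqref{reg}, the types in $N(v)$ form a grid of mesh $1/n$ on $(1-y(v)+o(1),1)$. Apart from $o(n)$ vertices that are in $S$ or already found, each $w\in N(v)$ points to $v$ independently, with conditional probability $(1+o(1))/(ny(w))$. Couple these indicators with the Poisson counts in the grid cells. Whp, this matches the children of $v$ with those of a particle of type $y(v)+o(1)$, with type errors $o(1)$. Give matched edges equal marks. Whp no child has type within $o(1)$ of $2/3$. Repeat this at most $K$ times, and then let $\varepsilon\to0$.
\end{proof}

\section{Finding a robust solution}\label{sLow}

In this section $L:=\max\{L_0,\lceil(\beta\tau)^{-1/3}\rceil\}$, where $L_0$ is taken sufficiently large. Thus $\beta L^2\geq1/(\tau L)$ and $L^3\leq C/\tau$.

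\subsection{The candidate}

An edge of $T$ is \emph{central} if it is the middle edge of a path in $T$ with $2D+1$ edges. Let $K(v)$ be the set of vertices reachable from $v$ by at most $2D$ thick edges. A thin central edge $ij$ is a \emph{valve} if
\begin{itemize}
\item no other thin central edge has an end within distance $4D$ of $i$ or $j$ in $T$, and
\item both $a(K(i))$ and $a(K(j))$ are at least $1/(\tau L)$.
\end{itemize}
The candidate $\hat x$ arises from $x^*$ by closing all valves. To close a valve $e$, set its flow to zero. Then, for each end $v$ of $e$ and each $w\in K(v)\setminus\{v\}$, alternately add and subtract $x^*_ea_w/a(K(v))$ along the path from $v$ to $w$, beginning with an addition.

\begin{proposition}\label{pFeas}
The matrix $\hat x$ is a plan satisfying \eqref{tol}. It vanishes on the valves and outside $T$.
\end{proposition}

\begin{proof}
The sets $K(v)$, for $v$ ranging over the ends of all valves, are pairwise disjoint subtrees. A thick edge thus changes by at most $x^*_e\leq1/L$ and stays positive. The marginal at each $w\in K(v)$, including $w=v$, changes by $x^*_ea_w/a(K(v))\leq\tau a_w$ in absolute value. The other marginals do not change.
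\end{proof}

\subsection{Sufficient condition}

A path in $T$ with at least one edge is \emph{open} if it starts at a demander and never traverses a valve from its demander to its supplier. Define a digraph $\mathcal D$ on $V$ as follows. Each pair $ij\notin T$ gives an arc $i\to j$ of length $r_{ij}-\delta c_{ij}$. Each open path $P$ from a demander $j$ to a supplier $i$ gives an arc $j\to i$ of length $-\delta c(P)$.

\begin{proposition}\label{pSuf}
If $\mathcal D$ has no negative cycle, then $\hat x$ is $(\tau,\delta)$-robust.
\end{proposition}

\begin{proof}
Suppose $\hat x$ is not optimal for some admissible $c'$. Then it can be improved along a simple cycle of $K_{n,n}$, with the flow increasing on the edges traversed from a supplier and decreasing on the others. The decreasing edges lie in $T$ and are not valves. Hence the cycle alternates between pairs outside $T$ and open paths. Its nominal alternating cost is the sum of the reduced costs of those pairs. Its alternating $c'$-cost is smaller by at most $\delta$ times the total cost of its edges. So the corresponding cycle of $\mathcal D$ is negative.
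\end{proof}

The condition is checked by the Bellman--Ford algorithm. To estimate how often it fails, put for $\theta>0$
$$
Z:=\sum_{P\text{ open}}e^{\theta\psi(P)},\qquad\text{where }\psi(P)=\sum_{v\in P}\psi(v).
$$

\begin{proposition}\label{pFail}
Let $\delta\leq1/2$. Given $\pi$, $T$ and $x^*$, the digraph $\mathcal D$ has a negative cycle with probability at most $C\delta Z/(\theta n)$.
\end{proposition}

\begin{proof}
A simple cycle of $\mathcal D$ is determined by its open paths $P_1,\dots,P_k$, and it uses $k$ distinct pairs outside $T$. Let $\Sigma$ be the sum of their reduced costs, and let $\Psi:=\sum_l\psi(P_l)$. The length of the cycle is $(1-\delta)\Sigma-2\delta\sum_l\sum_{v\in P_l}\pi_v$. If it is negative, then $\Sigma\leq C\delta\Psi$ by \eqref{reg}.

By Proposition~\ref{pLaw}(iii), the reduced costs are independent with densities at most $1/n$. So the cycle is negative with probability at most
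$$
\frac{(C\delta\Psi/n)^k}{k!}\leq\Big(\frac{C\delta}{\theta n}\Big)^ke^{\theta\Psi}.
$$
The sum over all cycles is at most $\sum_{k\geq1}u^k$ with $u:=C\delta Z/(\theta n)$, and $\min\{1,\sum_{k\geq1}u^k\}\leq2u$.
\end{proof}

\subsection{The open paths in more detail}

\begin{proposition}\label{pZ}
Let $\theta:=\gamma/L$ with a sufficiently small absolute $\gamma$. There is an event $\mathcal E$, determined by $\pi$, $T$ and $x^*$ and holding whp, such that $\E[Z1_{\mathcal E}]\leq CnL^2$ for all large $n$.
\end{proposition}

\begin{proof}
As in pattern theorems \cite{Kes}, we show that few long paths avoid a certain local configuration.

\emph{Step 1: a pattern that forces a valve.}
Let $P=(v_0,\dots,v_\ell)$ start at a demander. Its \emph{blocks} are the subpaths with $11D$ edges starting at $v_{12Dk+2}$, for $0\leq k<\lfloor\ell/(12D)\rfloor$. They are disjoint and miss $v_\ell$. If $P\subseteq T$, the \emph{branch} at $v\in P$ is the component of $v$ after deleting the edges of $P$ from $T$, rooted at $v$. A block $(u_0,\dots,u_{11D})$ is \emph{good} if
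\begin{enumerate}[(G1)]
\item all its branches have height less than $D$;
\item it has exactly one thin edge $u_mu_{m+1}$, where $5D\leq m<6D$ and $u_m$ is a demander;
\item there is a reservoir among the branches at $u_{m-D+1},\dots,u_m$, and also among those at $u_{m+1},\dots,u_{m+D}$.
\end{enumerate}
In a good block, $u_mu_{m+1}$ is central. Every other edge with an end within distance $4D$ of it lies in the block, where it is thick, or in one of its branches, where it is not central. Each of $K(u_m)$ and $K(u_{m+1})$ contains the core of a reservoir, so its total supply and demand is at least $\beta L^2\geq1/(\tau L)$. Thus the edge is a valve. Consequently, an open path has no good block.

\emph{Step 2: the pattern in the arrow model.}
Let $P$ be a path in $G$ of length $\ell\leq\ell^*:=\lceil\log^2n\rceil$, let $z\in P$, and suppose $\omega\notin P\setminus\{z\}$. The branch at $v\in P\setminus\{z\}$ now consists of the vertices whose orbits first meet $P$ at $v$. Let $\mathcal B(P,z)$ be the event that all arrows of $P\setminus\{z\}$ point along $P$ towards $z$ and no block avoiding $z$ is good.

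Call a block \emph{tame} if all its types are at most $1-\eta$, where $\eta=\eta(L)>0$ is chosen in Step~3. Let $b(P)$ be the number of tame blocks. We claim that, for an absolute $p\in(0,1/2]$ and large $n$,
\begin{align}\label{bad}
\Prob(\mathcal B(P,z))\leq 2n(1-p)^{b(P)}\prod_{v\in P}\frac1{d(v)}.
\end{align}
The arrows on $P$ are as prescribed with probability $d(z)\prod_{v\in P}1/d(v)$. Given this, explore the branches of the tame blocks avoiding $z$, one block after another, by questions of the form ``does $w$ point to $v$?''. Abandon a block once $\log n$ new vertices have been found in it. When a block is begun, Proposition~\ref{pLoc} applies conditionally on the past, with $S$ consisting of $P$, $\omega$ and the vertices found so far. In particular, the block is abandoned with conditional probability $o(1)$. So it suffices to show that a block with independent branches $\Gamma_{y(u_t)}$ is good with probability at least $2p$.

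By Proposition~\ref{pRes}, (G1) has probability at least $(1-C/D)^{11D+1}\geq\gamma$. Independently, (G2) has probability at least $\lfloor D/2\rfloor(1-e^{-1/L})e^{-11A}\geq\gamma$. The types of adjacent vertices sum to at least $1-o(1)$, so each window in (G3) has at least $\lfloor D/2\rfloor$ vertices of type at least $1/3$. Given (G1) and (G2), their branches are independently reservoirs with probability at least $\beta/L$ each. Hence (G3) has conditional probability at least $\gamma$, and \eqref{bad} follows.

\emph{Step 3: summing over the paths.}
Let $X=(X_0,\dots,X_\ell)$ be the simple random walk on $G$ from a uniform demander, and write $\psi(X):=\sum_t\psi(X_t)$. For $1\leq\ell\leq\ell^*$, summing \eqref{bad} over the paths of length $\ell$ gives
\begin{align}\label{walk}
S_\ell(\omega):=\sum_{P,z}\Prob(\mathcal B(P,z))\,e^{2\theta\psi(P)}
\leq Cn\ell\;\E\Big[\frac{n}{d(X_\ell)}\,e^{2\theta\psi(X)}(1-p)^{b(X)}\Big].
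\end{align}

The probability of going from $v$ to $w$ in two steps is $d(v)^{-1}\sum_{u\in N(v)\cap N(w)}1/d(u)$. This is at most $\lambda(w)/d(w)$. The bound is clear if $N(w)\subseteq N(v)$. Otherwise $N(v)$ consists of the vertices of $N(w)$ with the largest degrees, so the average of $1/d$ over $N(v)$ is at most its average over $N(w)$. By \eqref{reg},
\begin{align}\label{two}
\Prob(X_{t+2}=w\mid X_0,\dots,X_t)\leq C\psi(w)/n,
\end{align}
and the laws of $X_0$ and $X_1$ obey the same bound. We draw three consequences.

First, $\E\psi(X_t)^3\leq C$. Second, $\E[e^{u\psi(X_{t+2})}\mid X_0,\dots,X_t]\leq1+Cu$ for $0\leq u\leq1/2$. Separating even and odd times by the Cauchy--Schwarz inequality, we get $\E e^{u\psi(X)}\leq e^{Cu\ell}$ for $0\leq u\leq1/4$. Third, \eqref{two} gives conditional probability at most $C\eta\log(2/\eta)$ to the types above $1-\eta$. Choose $\eta$ so that the block starting at time $12Dk+2$ is tame with probability at least $1/2$, given the walk up to time $12Dk$. Then $\E(1-p)^{b(X)}\leq(1-p/2)^{\lfloor\ell/(12D)\rfloor}$.

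It remains to remove the factor $n/d(X_\ell)$. Distinguishing $\rho(w)\leq n/2$ from $\rho(w)>n/2$, we have
$$
\frac n{d(w)}e^{2\theta\psi(w)}\leq3e^{2\theta\psi(w)}+\frac{4n}{d(w)}.
$$
Moreover, $\E[n/d(X_\ell)\mid X_0,\dots,X_{\ell-1}]\leq C\psi(X_{\ell-1})$ by \eqref{reg}, and $b(X)$ does not depend on $X_\ell$. So the expectation in \eqref{walk} is at most $C\,\E[\psi(X_{\ell-1})e^{2\theta\psi(X)}(1-p)^{b(X)}]$. H\"older's inequality with three equal exponents bounds this by $Ce^{C\theta\ell-\gamma\ell/L}$. If $\theta L$ is a small enough constant, then
$$
S_\ell(\omega)\leq Cn\ell e^{-\gamma\ell/L}.
$$

\emph{Step 4: return to the tree.}
Let $Q$ be the set of demanders of rank at most $n/2$. For a path $P\subseteq T$, let $\varphi(P)$ be the fraction of the pairs $(s,\omega)\in Q^2$ that lie in a common branch. Suppose that $P$ is open and $s,\omega$ lie in the branch at $z$. The mapping of Proposition~\ref{pArrow} changes nothing outside this branch, and no arrow leaves the branch. So by Step~1 the mapping belongs to $\mathcal B(P,z)$. Since $d(\omega)\geq n/3$, we obtain for $\ell\leq\ell^*$
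\begin{align}\label{tree}
\E\sum_{P\text{ open of length }\ell}\varphi(P)\,e^{2\theta\psi(P)}
\leq\frac{3n}{|Q|^2}\sum_{\omega\in Q}S_\ell(\omega)\leq Cn\ell e^{-\gamma\ell/L}.
\end{align}

There are $\ell+1$ branches, so $\varphi(P)\geq1/(\ell+1)$. By \eqref{tree} and Markov's inequality, whp there is no open path of length $\ell^*$, hence no longer one, and every open path has $e^{2\theta\psi(P)}\leq n^{3/2}$. Whp, also, all degrees in $T$ are at most $\log^2n$. Indeed, apply Proposition~\ref{pArrow} with $\omega$ of rank one. The degree of $v$ in $T$ exceeds the number of arrows into $v$ by at most two, and this number is a sum of independent indicators with mean at most $\lambda(v)\leq C\log n$. Let $\mathcal E$ be the intersection of these events.

Choose a vertex $\zeta$ such that each component of $T-\zeta$ contains at most half of $Q$. If $P$ avoids $\zeta$, then the branch containing $\zeta$ contains at least half of $Q$, so $\varphi(P)\geq1/4$. By \eqref{tree}, these paths contribute at most $Cn\sum_\ell\ell e^{-\gamma\ell/L}\leq CnL^2$ to $\E[Z1_{\mathcal E}]$. The paths longer than $L^2$ contribute at most $Cn\sum_{\ell>L^2}\ell^2e^{-\gamma\ell/L}\leq Cn$. The remaining paths contain $\zeta$ and have length at most $L^2$. On $\mathcal E$ there are at most $(\log n)^{CL^2}$ of them, and each contributes at most $n^{3/4}$.
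\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
We may assume $\delta\leq1/2$. By Propositions~\ref{pFail} and~\ref{pZ}, the condition of Proposition~\ref{pSuf} fails with probability at most
$$
\frac{C\delta}{\theta n}\,nL^2+o(1)\leq C\delta L^3+o(1)\leq C\delta/\tau+o(1).
$$
Computing $\hat x$ requires one transportation problem and polynomially many operations on $T$, and it does not involve $\delta$.
\end{proof}

\section{Limits of robustness}\label{sUp}

A robust plan need not be supported in $T$. We show that it must nevertheless use the cores of many reservoirs, and that these can be linked into an improving cycle.

\subsection{Disjoint reservoirs}

Root $T$ at the demander $\omega$ of rank one. A \emph{pendant} subtree consists of a vertex and all its descendants.

\begin{proposition}\label{pMany}
There is an absolute $\gamma_0>0$ such that, for fixed $L\geq L_0$ and $q:=\lfloor\gamma_0n/L^2\rfloor$, whp $T$ contains $12q$ disjoint pendant reservoirs rooted at demanders.
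\end{proposition}

\begin{proof}
In the arrow model, let $H(v)$ be the tree of the vertices whose orbits contain $v$. For each demander $v$ with type in $[1/3,2/3]$, consider the event that $H(v)$ is a reservoir and $f(v)\notin H(v)$. Apply Proposition~\ref{pLoc} with $S=\{\omega,v\}$ and with $S=\{\omega,v,v'\}$. The arrows of $v$ and $v'$ hit the resulting trees with probability $o(1)$. So the events have probability at least $\beta/L-o(1)$ and covariances $o(1)$. By Chebyshev's inequality, whp at least $\beta n/(4L)$ of them occur.

By Proposition~\ref{pArrow}, the same holds for the mapping associated with $T$. A vertex $v$ whose event occurs is not on a cycle of this mapping, so $H(v)$ is the pendant subtree of $T$ at $v$. Among these reservoirs, the inclusion-minimal ones are disjoint. The root of each of the others is an ancestor of the root of a minimal one, at distance less than $D$. Hence at least $\beta n/(4LD)$ are minimal.
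\end{proof}

\subsection{An improving cycle}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Put $L:=\lfloor(\varepsilon/\tau)^{1/3}\rfloor$, where $\varepsilon>0$ is a small absolute constant. If $L<L_0$, then $\tau$ is bounded below and the claim is trivial. Otherwise choose the $12q$ reservoirs, with their sets $U$ of suppliers and $W$ of demanders, as a function of $\pi$, $T$ and $x^*$.

\emph{Step 1: properties of the instance.}
Let $R:=M/L^2$, where $M$ is a large absolute constant not depending on $\varepsilon$. The following hold whp.
\begin{enumerate}[(P1)]
\item
For any two disjoint families of $q$ reservoirs, some pair $ij\notin T$ with $r_{ij}\leq R$ joins a set $U$ of the first family to a set $W$ of the second.
\item
At most $q$ pairs outside $T$ have $r_{ij}<q/(2n)$.
\item
At most $q$ vertices lie on cycles of $K_{n,n}$ with average edge cost at most $1/10$.
\item
$a(V)\leq5n$.
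\end{enumerate}
In (P1), two given families offer at least $(q\beta L^2)^2-2n\geq\gamma n^2$ pairs, all in $G$. By Proposition~\ref{pLaw}(iii), all of them fail with probability at most $e^{-\gamma Mn/L^2}$, and there are at most $3^{12q}$ choices of the families. The count in (P2) is a sum of independent indicators with mean at most $q/2$. Without any conditioning, the count in (P3) has mean at most $\sum_\ell\ell n^\ell(\ell/(10n))^\ell/\ell!\leq C$. Finally, (P4) follows from the law of large numbers.

The rest is deterministic. Let $x$ be a robust plan, and put $\Delta_v:=x(v)-a_v$. We use only that
$$
\sum_v|\Delta_v|\leq\Lambda:=5\tau n,\qquad\text{where }L\Lambda\leq C\varepsilon q.
$$

\emph{Step 2: level sets of the change in potentials.}
The plan $x$ is optimal for $c$ and its own marginals. Write corresponding optimal potentials as $\pi_i+h_i$ and $\pi_j-h_j$. Then $h_i-h_j\leq r_{ij}$, with equality if $x_{ij}>0$. In particular, $h_i\leq h_j$ on $T$, and $h_i\geq h_j$ on the support of $x$. Every $S\subseteq V$ satisfies
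\begin{align}\label{cut}
\Delta(S\cap I)-\Delta(S\cap J)=\sum_{i\in S,\,j\notin S}(x_{ij}-x^*_{ij})-\sum_{i\notin S,\,j\in S}(x_{ij}-x^*_{ij}).
\end{align}
If $S=\{h>t\}$ or $S=\{h\geq t\}$, then $x^*$ vanishes in the first sum and $x$ vanishes in the second. Writing $\partial S$ for the pairs with exactly one end in $S$, we get
\begin{align}\label{level}
x(\partial S)+x^*(\partial S)\leq\Lambda.
\end{align}
A core split by $S$ has a thick edge in $\partial S$. So for small $\varepsilon$ each such set splits at most $L\Lambda\leq q$ cores.

Sort the reservoirs by the value of $h$ at the root. Let $t_+$ be the $2q$th largest value and $t_-$ the $2q$th smallest. At least $q$ of the top $2q$ cores lie in $\{h\geq t_+\}$, and at least $q$ of the bottom $2q$ cores lie in $\{h\leq t_-\}$. For a pair $ij$ supplied by (P1), this gives $t_+-t_-\leq h_i-h_j\leq R$.

Put $B:=\{t_-\leq h\leq t_+\}$. At most $4q$ roots lie outside $B$, and $B$ splits at most $2q$ cores. By \eqref{level},
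\begin{align}\label{band}
x(\partial B)+x^*(\partial B)\leq2\Lambda,\qquad
\sum_{i,j\in B}x_{ij}r_{ij}\leq\int_{t_-}^{t_+}x(\partial\{h>t\})\,dt\leq R\Lambda.
\end{align}
Thus the pairs inside $B$ with $r_{ij}\geq q/(2n)$ carry a total $x$-flow of at most $2nR\Lambda/q\leq C\Lambda$.

\emph{Step 3: many cores remain in use.}
Discard the at most $6q$ reservoirs whose cores are not contained in $B$, the at most $2q$ meeting a pair from (P2), and the at most $q$ containing a vertex from (P3). For a remaining reservoir $H$, define its \emph{error} as the sum over $v\in H\cap B$ of three terms: $|\Delta_v|$, the flow of $x+x^*$ on the pairs of $\partial B$ at $v$, and the flow of $x$ on the pairs at $v$ that lie inside $B$ but not in $T$.

By \eqref{band} and the bound following it, the errors sum to at most $C\Lambda$. For small $\varepsilon$, at most $CL\Lambda\leq q$ reservoirs therefore have error at least $1/L$. Discard them too. At least $2q$ reservoirs are left.

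Let $e$ be a core edge of one of them, and let $S$ be the set of vertices of $B$ below $e$. The only edge of $T$ that lies inside $B$ and belongs to $\partial S$ is $e$. Hence \eqref{cut} bounds $|x_e-x^*_e|$ by the error, which is less than $1/L<x^*_e$. So $x$ is positive on all the remaining cores.

\emph{Step 4: the cycle.}
Draw an arc from one remaining reservoir to another if a pair outside $T$ with $r_{ij}\leq R$ joins the set $U$ of the first to the set $W$ of the second. This digraph has a cycle, since otherwise the last $q$ and the first $q$ reservoirs of a topological order would violate (P1).

Take a simple cycle through $k$ reservoirs, and connect its arcs by paths inside the cores. We obtain a simple cycle of $K_{n,n}$ along which $x$ can be changed, with the flow increasing on the $k$ pairs outside $T$. Its nominal alternating cost is at most $kR$. It has at least $k\beta L$ edges, so its total cost is at least $k\beta L/10$, because the vertices from (P3) were discarded. Multiply the costs of its increasing edges by $1-\delta$ and those of its decreasing edges by $1+\delta$. Since $x$ remains optimal, $kR\geq\delta k\beta L/10$. Therefore $\delta\leq10M/(\beta L^3)\leq C\tau$.
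\end{proof}

\section{Conclusion}

Robust optimal plans persist in large random transportation problems. Any fixed tolerance raises the admissible cost uncertainty from $O(1/n)$ to a constant proportional to the tolerance. The reserve is spent on making the nominal plan degenerate, by removing small flows at suitable places of the optimal tree.

Our constants are far from sharp, so the theorem does not decide particular values such as $\tau=\delta=10\%$. Several questions remain. Does $\delta^*(\tau)/\tau$ converge in probability to a constant as $n\to\infty$ and then $\tau\to0$? Does the linear law hold for equal supplies and demands, where Proposition~\ref{pLaw} is not available? What replaces it when the constraint matrix is uncertain as well?

\end{document}
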